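\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bom}{\boldsymbol{\omega}}
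\newcommand{\Pb}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cv}[3]{\langle #1,#2\rangle_{#3}}

\title{Minimal innovation forms of stochastic linear switched systems with non-degenerate stationary switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic Linear Switched Systems (LSS) with white input and an observed stationary switching process, which need not be i.i.d.\ or Markov. The switching is assumed to be non-degenerate: given its past, every mode has positive probability. We show that if a stationary realization exists, then minimality is equivalent to reachability and observability, and a minimal realization in innovation form exists and is unique up to isomorphism. No full rank or stability assumption is needed, and non-degeneracy is necessary for uniqueness. The noise gain of the innovation form depends on a Markov statistic of the past modes; for Markov switching the current mode suffices. Finally, we determine the cost of using only the current mode. For systems with constant output matrices whose noise is white conditionally on the switching path, the optimal linear predictor then needs, in the worst case, exactly $\kappa$ times as many states as the system. Here $\kappa$ is an explicit invariant of the switching law. It equals one exactly for Markov chains, and it can be infinite for hidden Markov switching.
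\end{abstract}

\section{Introduction}
A \emph{stochastic linear switched system (LSS)} is a state-space representation
\begin{equation}\label{eq:lss}
\mathcal S\left\{\begin{aligned}
\x(t+1)&=A_{\bth(t)}\x(t)+B_{\bth(t)}\ub(t)+\bxi(t)\\
\y(t)&=C_{\bth(t)}\x(t)+D_{\bth(t)}\ub(t)+\bet(t),\qquad t\in\mathbb Z.
\end{aligned}\right.
\end{equation}
The state $\x$, the input $\ub$ and the output $\y$ take values in $\R^{n}$, $\R^{n_u}$ and $\R^{n_y}$, the processes $\bxi,\bet$ are noises, and the switching process $\bth$ takes values in the set of modes $\Sigma=\{1,\ldots,n_\mu\}$. We say that $\mathcal S$ is a \emph{realization} of $(\y,\ub,\bth)$ of \emph{dimension} $n$. An important special case is
\begin{equation}\label{eq:special}
C_\sigma=C,\quad D_\sigma=D,\quad \bxi(t)=K_{\bth(t)}\mathbf n(t),\quad \bet(t)=F\mathbf n(t),
\end{equation}
where $\mathbf n$ is a single noise process.

\textbf{Motivation and context:}
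An identified model is useful for new inputs and switching signals if the data determine its matrices up to a change of basis. For time-invariant systems this is achieved by working with minimal systems in innovation form \cite{LP}. Rouphael, Mejari, Petreczky and Belkoura \cite[Theorem 1]{RMPB} proved the corresponding result for \eqref{eq:lss}--\eqref{eq:special} with white input: minimal realizations are the reachable and observable ones, a minimal innovation form can be computed from covariances, and it is unique up to isomorphism. They assume that $\bth$ is i.i.d., that the system is mean-square stable, and that the innovation covariance is invertible.

The first assumption is a serious restriction when the switching is recorded rather than designed. Faults, packet losses and operating regimes have memory, and they are often modelled by semi-Markov or hidden Markov processes. We therefore ask for which switching laws the theorem of \cite{RMPB} remains true, and in which form.

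\textbf{Contribution:}
We answer this question for stationary switching and white input. Call $\bth$ \emph{non-degenerate} if, given its past, every mode has positive probability.

First, we extend the theorem of \cite{RMPB} to every non-degenerate stationary $\bth$ (Theorem \ref{th:main}). We allow mode-dependent output matrices and singular innovation covariance, and we assume no stability. The matrices $A,B,C,D$ still depend only on the current mode. The innovation and its gain are defined relative to a \emph{record} of $\bth$, which is a Markov statistic of the past modes. Every stationary process has a smallest record, and for a Markov chain one can take the current mode. We also show that for every degenerate $\bth$, uniqueness fails for some system of the form \eqref{eq:lss}.

Second, we determine what happens if one keeps the innovation of \cite{RMPB} and requires a gain which depends only on the current mode (Theorem \ref{th:static}). Let $\bth$ be non-degenerate, and consider the non-anticipative $n$-dimensional systems with constant $C,D$ whose noise and input are white conditionally on the switching path. In the worst case such an innovation form needs exactly $n\kappa$ states, where $\kappa\in\{1,2,\ldots,\infty\}$ depends only on the law of $\bth$. We have $\kappa=1$ if and only if $\bth$ is Markov. If $\kappa=\infty$, then already a two-dimensional system with i.i.d.\ Gaussian noise has no such innovation form of any dimension. Thus the change in the gain made in Theorem \ref{th:main} cannot be avoided.

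\textbf{Related work:}
Stochastic realization theory of switched systems without inputs is due to Petreczky and Vidal \cite{PV}. Inputs were added in \cite{GLSS}, which gives sufficient conditions for minimality and uniqueness, and in \cite{RMPB}. The admissible switching processes of \cite{PV,GLSS} include finite Markov chains, encoded by pairs of modes, but not general stationary processes; larger classes of switching signals are left as future work in \cite{GLSS}. Innovation forms whose gain depends on the whole past of the scheduling appear in \cite{CTP}, without results on minimality or uniqueness.

Several of our tools are known. The deterministic arguments follow the Hankel space method for rational series and switched systems \cite{BR,PBS}; see \cite{PORD} for stability of minimal deterministic realizations. Projecting the state onto the past is the classical method of stochastic realization \cite{LP}. Our Riccati iteration is a covariance version of the filtering equations for jump-Markov systems \cite[Chapter 5]{CFM}, which were extended to chains on Borel spaces in \cite{Fig}. Filters lying between the Markovian filter and the Kalman filter were introduced in \cite{CS}, and the role of time reversal in such filters is studied in \cite{GC}. The smallest record is essentially the prediction process of Knight \cite{Knight}, also known as the causal state \cite{SC}. To our knowledge, the minimality and uniqueness theorem for non-degenerate stationary switching and the dimension formula $n\kappa$ are new.

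\section{Technical preliminaries}
\textbf{Probability theory:}
Processes are indexed by $\mathbb Z$ and defined on a probability space $(\Omega,\mathcal F,\Pb)$, which we enlarge when an example requires independent noise. We write $\chi$ for an indicator and $X^+$ for the Moore--Penrose inverse. For a square integrable random vector $\ab$, we denote by $E_l[\ab\mid\mathcal Z]$ its coordinatewise orthogonal projection onto the closed span of $\mathcal Z$ in $L^2$. A random vector is said to belong to, or to be orthogonal to, a subspace of $L^2$ if all its coordinates do.

\textbf{Words and matrix products:}
Let $\Sigma^*$ be the set of words over $\Sigma$, let $\epsilon$ be the empty word, and put $\Sigma^+=\Sigma^*\setminus\{\epsilon\}$. For $w=\sigma_1\cdots\sigma_k$ put $|w|=k$ and $A_w=A_{\sigma_k}\cdots A_{\sigma_1}$, with $A_\epsilon=I$.

\textbf{Switching process:}
Throughout, $\bth$ is strictly stationary and each mode has positive probability. Let $\bth[\tau,t]$ be the word $\bth(\tau)\cdots\bth(t)$, which is empty if $t<\tau$. Define
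\begin{gather*}
\bmu_w(t)=\chi(\bth[t-|w|+1,t]=w),\qquad p_w=E[\bmu_w(t)],\\
\bpi_w(t)=\Pb\big(\bth[t+1,t+|w|]=w\mid \{\bth(\tau)\}_{\tau\le t}\big).
\end{gather*}
We call $\bth$ \emph{non-degenerate} if $\bpi_\sigma(t)>0$ almost surely for all $\sigma\in\Sigma$, and \emph{degenerate} otherwise. In the non-degenerate case, successive conditioning gives $\bpi_w(t)>0$ almost surely and $p_w>0$ for all words $w$.

\begin{Definition}[Record]
A \emph{record} of $\bth$ is a Markov process $\rb$ with values in a standard Borel space $\mathsf R$, such that $\rb(t)$ is a measurable function of $(\bth(t),\bth(t-1),\ldots)$ and $\bth(t)=h(\rb(t))$ for a measurable function $h$. Neither function depends on $t$.
\end{Definition}
The \emph{full record} $\rb(t)=(\bth(t),\bth(t-1),\ldots)$ is always a record, and $\rb=\bth$ is a record exactly when $\bth$ is Markov.

\begin{Lemma}[Smallest record]\label{lem:record}
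The process $\rb^*(t)=(\bth(t),\{\bpi_w(t)\}_{w\in\Sigma^+})$ is a record, and $\rb^*(t+1)$ is a function of $\rb^*(t)$ and $\bth(t+1)$. For every record $\rb$, the variable $\rb^*(t)$ is almost surely a function of $\rb(t)$.
\end{Lemma}
All proofs are given in the Appendix.

\textbf{Conditional covariances:}
Fix a record $\rb$ and let $\lambda$ be the law of $\rb(t)$. Functions on $\mathsf R$ are identified if they agree $\lambda$-almost everywhere (a.e.). Let $\mathcal G_t$ be the $\sigma$-algebra generated by $\{\rb(\tau)\}_{\tau\ge t}$, so that $\mathcal G_{t+1}\subseteq\mathcal G_t$, and put
\[
\cv{\ab}{\bb}{t}=E[\ab\bb^T\mid\mathcal G_t].
\]
For the full record this is conditioning on the entire switching path.

\section{Stationary LSSs}
For a system \eqref{eq:lss}, stack the noises into $\vb=(\bxi,\bet)$ and put $\s=(\x,\vb,\ub)$.

\begin{Definition}[rLSS]\label{def:rlss}
The system \eqref{eq:lss} is \emph{stationary w.r.t.\ the record $\rb$} (abbreviated rLSS) if $\s$ is square integrable and the following hold.
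\begin{enumerate}
\item $\cv{\vb(t)}{\s(\tau)}{\tau}=0$ and $\cv{\ub(t)}{\s(\tau)}{\tau}=0$ for all $\tau<t$.
\item $\cv{\s(t)}{\s(t)}{t}=\mathrm{diag}\big(P(\rb(t)),R(\rb(t)),U(\rb(t))\big)$, where $P,R,U$ are measurable functions which do not depend on $t$, and $U$ is positive definite a.e.
\end{enumerate}
\end{Definition}
The first condition says that noise and input are white. The second says that state, noise and input are mutually uncorrelated and have stationary covariances. The noise covariance $R$ may be singular, and the noise need not be independent of $\bth$.

Next we define the innovation. Let $\mathcal C_t$ be the closed span of the coordinates of
\[
g(\rb(\tau),\ldots,\rb(t-1))\,\y(\tau),\qquad g(\rb(\tau),\ldots,\rb(t-1))\,\ub(\tau),
\]
where $\tau<t$ and $g$ is a bounded measurable scalar function. Let $\mathcal C_t^+$ be the closed span of the variables $g(\rb(t))\ab$, where $g$ is bounded and measurable and $\ab$ is an element of $\mathcal C_t$ or a coordinate of $\ub(t)$. The \emph{innovation} is
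\begin{equation}\label{eq:innov}
\e(t)=\y(t)-E_l[\y(t)\mid\mathcal C_t^+].
\end{equation}
For comparison, let $\mathcal Z_t$ be the set of coordinates of $\bmu_w(t-1)\y(t-|w|)$ and $\bmu_w(t-1)\ub(t-|w|)$, $w\in\Sigma^+$. The predictor and the innovation used in \cite{RMPB} are
\begin{equation}\label{eq:innov0}
\hat\y^0(t)=E_l[\y(t)\mid\mathcal Z_t\cup\{\ub(t)\}],\qquad \e^0(t)=\y(t)-\hat\y^0(t).
\end{equation}
Corollary \ref{cor:markov} below shows that $\e=\e^0$ in the setting of \cite{RMPB}.

\begin{Definition}[Innovation form]
An rLSS is in \emph{innovation form} if $\bet=\e$ and $\bxi(t)=K(\rb(t))\e(t)$ for a measurable function $K:\mathsf R\to\R^{n\times n_y}$, called the \emph{gain}.
\end{Definition}

\section{Minimality of rLSSs in innovation form}
We first state the deterministic facts that we need, then relate them to rLSSs, and then present the main result.

\subsection{Deterministic realization theory}
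By a \emph{deterministic LSS (dLSS)} of dimension $n$ we mean a tuple $\mathscr S=(\{A_\sigma,B_\sigma,C_\sigma,D_\sigma\}_{\sigma\in\Sigma},G)$, with matrices as in \eqref{eq:lss} and a measurable function $G:\mathsf R\to\R^{n\times n_y}$. It \emph{realizes} the \emph{Markov function} $M$ on $\mathsf R\times\Sigma^*$ given by
\[
M(\rho,\epsilon)=D_{h(\rho)},\qquad M(\rho,w\sigma)=C_\sigma A_w\begin{bmatrix}B_{h(\rho)}&G(\rho)\end{bmatrix}.
\]
Let $\mathcal R$ be the smallest subspace of $\R^n$ which is invariant under all $A_\sigma$ and contains the columns of $B_{h(\rho)}$ and $G(\rho)$ for a.e.\ $\rho$. It is spanned by the columns of
\[
A_wB_\sigma\quad\text{and}\quad A_w\int\frac{GG^T}{1+\|G\|^2}\,d\lambda,\qquad |w|<n,\ \sigma\in\Sigma.
\]
We call $\mathscr S$ \emph{reachable} if $\mathcal R=\R^n$, and \emph{observable} if $\bigcap_{\sigma,w}\ker C_\sigma A_w=\{0\}$. Words of length less than $n$ suffice here too, so both properties are rank conditions on finite matrices. Two dLSSs are \emph{isomorphic} if, for a nonsingular matrix $T$,
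\begin{equation}\label{eq:iso}
\tilde A_\sigma=TA_\sigma T^{-1},\quad\tilde B_\sigma=TB_\sigma,\quad\tilde C_\sigma=C_\sigma T^{-1},\quad\tilde D_\sigma=D_\sigma\qquad(\sigma\in\Sigma)
\end{equation}
and $\tilde G=TG$.

\begin{Lemma}\label{lem:det}
Let $M$ be realized by some dLSS. There is an integer $n_M$, depending only on $M$, such that the following hold for every $n$-dimensional dLSS $\mathscr S$ realizing $M$.
\begin{enumerate}
\item[(a)] $n\ge n_M$, with equality if and only if $\mathscr S$ is reachable and observable.
\item[(b)] If $n=n_M$, then every dLSS of dimension $n_M$ realizing $M$ is isomorphic to $\mathscr S$.
\item[(c)] There are matrices $\Gamma,A'_\sigma,C'_\sigma$ such that $\Gamma\mathcal R=\R^{n_M}$, and $\Gamma A_\sigma x=A'_\sigma\Gamma x$ and $C_\sigma x=C'_\sigma\Gamma x$ for all $x\in\mathcal R$, $\sigma\in\Sigma$.
\end{enumerate}
\end{Lemma}

\subsection{Relationship between rLSSs and dLSSs}
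For an rLSS $\mathcal S$, the second condition of Definition \ref{def:rlss} gives functions $G$ and $\Lambda$ with
\[
G(\rb(t))=\cv{\x(t+1)}{\y(t)}{t},\qquad\Lambda(\rb(t))=\cv{\y(t)}{\y(t)}{t}.
\]
The \emph{associated dLSS} is $\mathscr S_{\mathcal S}=(\{A_\sigma,B_\sigma,C_\sigma,D_\sigma\}_{\sigma\in\Sigma},G)$. We call $\mathcal S$ reachable, or observable, if $\mathscr S_{\mathcal S}$ is. Note that $\Lambda$ and $U$ are determined by $(\y,\ub,\rb)$.

\begin{Lemma}\label{lem:cov}
For an rLSS, $\tau<t$ and $w=\bth[\tau+1,t-1]$,
\begin{equation}\label{eq:cov}
\cv{\x(t)}{\ub(\tau)}{\tau}=A_wB_{\bth(\tau)}U(\rb(\tau)),\qquad
\cv{\x(t)}{\y(\tau)}{\tau}=A_wG(\rb(\tau)).
\end{equation}
If $\bth$ is non-degenerate, then the dLSSs associated with the rLSS realizations of $(\y,\ub,\bth)$ all realize the same Markov function $M_{\y,\ub}$, which is determined by the conditional covariances of $\y$ and $\ub$.
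\end{Lemma}

In the other direction, we compute a gain from a dLSS and the functions $\Lambda,U$. View $A,B,C,D$ as functions on $\mathsf R$ through $h$. For a function $\Pi:\mathsf R\to\R^{n\times n}$ put
\begin{equation}\label{eq:gain}
Q[\Pi]=\Lambda-C\Pi C^T-DUD^T,\qquad K[\Pi]=(G-A\Pi C^T-BUD^T)\,Q[\Pi]^+.
\end{equation}
Starting from $\Pi_0=0$, define
\begin{equation}\label{eq:ric}
\Pi_{N+1}(\rb(1))=E\Big[\big(A\Pi_NA^T+BUB^T+K[\Pi_N]Q[\Pi_N]K[\Pi_N]^T\big)(\rb(0))\ \Big|\ \rb(1)\Big].
\end{equation}

\begin{Lemma}\label{lem:ric}
Let $\mathcal S$ be an rLSS realization of $(\y,\ub,\bth)$, and let $\mathcal R$ be the subspace defined above for $\mathscr S_{\mathcal S}$. The iteration \eqref{eq:ric} for $\mathscr S_{\mathcal S}$ is well defined and converges in $L^1(\lambda)$ to a function $\Pi$. The matrices of $\mathcal S$ and the gain $K[\Pi]$ define an rLSS realization of $(\y,\ub,\bth)$ in innovation form. Its state $\hat\x(t)$ belongs to $\mathcal C_t$ and takes values in $\mathcal R$. Moreover, $\cv{\e(t)}{\e(t)}{t}=Q(\rb(t))$ with $Q=Q[\Pi]$.
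\end{Lemma}
This lemma does not require non-degeneracy.

\subsection{Main result on minimal rLSSs in innovation form}
An rLSS realization of $(\y,\ub,\bth)$ is \emph{minimal} if no rLSS realization w.r.t.\ the same record has smaller dimension. Two rLSS realizations in innovation form are \emph{isomorphic} if a nonsingular $T$ satisfies \eqref{eq:iso} and $\tilde KQ=TKQ$. The last equality means $\tilde K(\rb(t))\e(t)=TK(\rb(t))\e(t)$, and it reduces to $\tilde K=TK$ if $Q$ is invertible.

\begin{Theorem}[Main result: minimal innovation form]\label{th:main}
Let $\bth$ be stationary and non-degenerate, let $\rb$ be any record of $\bth$, and assume that $(\y,\ub,\bth)$ has an rLSS realization.
\begin{enumerate}
\item An rLSS realization of $(\y,\ub,\bth)$ is minimal exactly when it is reachable and observable.
\item For any reachable and observable dLSS realizing $M_{\y,\ub}$, the iteration \eqref{eq:ric} converges in $L^1(\lambda)$ to some $\Pi$. The matrices of this dLSS and the gain $K[\Pi]$ define a minimal rLSS realization in innovation form.
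\item A minimal rLSS realization in innovation form exists.
\item All minimal rLSS realizations in innovation form are isomorphic.
\item If $\mathcal S$ is any rLSS realization and $\mathcal S'$ is a minimal one, then there are matrices $\Gamma,\Delta$ with $A'_w=\Gamma A_w\Delta$, $C'_\sigma=C_\sigma\Delta$ and $D'_\sigma=D_\sigma$ for all $w\in\Sigma^*$, $\sigma\in\Sigma$.
\end{enumerate}
Conversely, if $\bth$ is stationary and degenerate, then for every record there are scalar processes $\y,\ub$ for which $(\y,\ub,\bth)$ has two non-isomorphic minimal rLSS realizations in innovation form.
\end{Theorem}
By part 5, $\|A'_w\|\le c\|A_w\|$ for a constant $c$ and all $w$. So stability is not assumed, but minimal realizations inherit it from any other realization.

\begin{Corollary}[Markov switching]\label{cor:markov}
Let $\bth$ be a stationary Markov chain with positive transition probabilities, and let $\rb=\bth$. Assume that $(\y,\ub,\bth)$ has an rLSS realization with $C_\sigma=C$, $D_\sigma=D$. Then $\e=\e^0$, and every minimal rLSS realization in innovation form satisfies \eqref{eq:special} with $\mathbf n=\e^0$ and $F=I$. If $\sum_wp_w\|A_w\|^2<\infty$ for the given realization, the same holds for the minimal ones.
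\end{Corollary}

\begin{Remark}[Relationship with \cite{RMPB}]
Let $\bth$ be i.i.d.\ and $\rb=\bth$. The stationary LSSs of \cite{RMPB}, with noise uncorrelated with the input as in the proofs there, are rLSSs. Indeed, noise and input are white, the state is a series in their past, and the modes from time $t$ on are independent of the earlier modes and of $\x,\mathbf n,\ub$ up to time $t$.

Conversely, let such a realization exist and let $Q$ be invertible. Then the minimal innovation form constructed here lies in the class of \cite{RMPB}. Its state and noise belong to the closed span of $\mathcal Z_t,\y(t),\ub(t)$, from which they inherit the zero mean and conditional independence properties required there. The stability condition of \cite{RMPB} is equivalent to $\sum_wp_w\|A_w\|^2<\infty$ \cite[Chapter 3]{CFM}, so it follows from Corollary \ref{cor:markov}.

Up to a positive factor, our $G$ differs from that of \cite{RMPB} by $A_\sigma P^dC^T+B_\sigma UD^T$, where $P^d$ is the covariance of the input-driven part of the state. The columns of this matrix lie in the span of the columns of the matrices $A_wB_{\sigma'}$, so the two notions of reachability agree. Hence parts 1, 3 and 4 contain the corresponding parts of \cite[Theorem 1]{RMPB}. Part 2 is the counterpart of the remaining one; it uses the covariances of $\y$ itself, so the output need not be decomposed first.
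\end{Remark}

\section{Innovation forms with static gain}
In this section $\bth$ is non-degenerate. We ask whether the record can be avoided, possibly by using more states.

\begin{Definition}[Static innovation form]
A \emph{static innovation form} of $(\y,\ub,\bth)$ is a representation
\begin{equation}\label{eq:static}
\begin{aligned}
\x'(t+1)&=A'_{\bth(t)}\x'(t)+B'_{\bth(t)}\ub(t)+K'_{\bth(t)}\e^0(t)\\
\y(t)&=C'\x'(t)+D'\ub(t)+\e^0(t),
\end{aligned}
\end{equation}
where $\e^0$ is given by \eqref{eq:innov0} and $\x'(t)$ is a measurable function of $\{\y(\tau),\ub(\tau),\bth(\tau)\}_{\tau<t}$. Let $d(\y,\ub)$ be the smallest dimension of such a representation, and $d(\y,\ub)=\infty$ if there is none.
\end{Definition}
The innovation forms of \cite{RMPB} are of this type. Eliminating $\e^0$ shows that \eqref{eq:static} is equivalent to a recursion
\begin{equation}\label{eq:pred}
\x'(t+1)=\bar A_{\bth(t)}\x'(t)+\bar B_{\bth(t)}\ub(t)+K'_{\bth(t)}\y(t),\qquad
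\hat\y^0(t)=C'\x'(t)+D'\ub(t),
\end{equation}
with $\bar A_\sigma=A'_\sigma-K'_\sigma C'$ and $\bar B_\sigma=B'_\sigma-K'_\sigma D'$. Thus $d(\y,\ub)$ is the order of the optimal linear predictor. We do not require \eqref{eq:static} to be stable or to be an rLSS.

\begin{Definition}[pLSS]
A \emph{pathwise stationary LSS (pLSS)} is an rLSS w.r.t.\ the full record which has $C_\sigma=C$, $D_\sigma=D$ and is non-anticipative: for all $t$, the families $\{\s(\tau)\}_{\tau\le t}$ and $\{\bth(\tau)\}_{\tau>t}$ are conditionally independent given $\{\bth(\tau)\}_{\tau\le t}$.
\end{Definition}
By conditioning and the Markov property, a pLSS is an rLSS w.r.t.\ every record. The basic example is the stationary solution of \eqref{eq:lss}--\eqref{eq:special} when $\sum_wp_w\|A_w\|^2<\infty$ and $(\mathbf n,\ub)$ is i.i.d.\ standard Gaussian and independent of $\bth$.

For each $\sigma\in\Sigma$ define an equivalence relation on $\Sigma^*$ by
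\[
w\sim_\sigma w'\quad\Longleftrightarrow\quad\frac{p_{z\sigma w}}{p_{\sigma w}}=\frac{p_{z\sigma w'}}{p_{\sigma w'}}\ \text{ for all }z\in\Sigma^*.
\]
That is, the words $\sigma w$ and $\sigma w'$ induce the same conditional law on the modes preceding them. Let $V$ be the space of real functions on $\Sigma^*$ spanned by the indicators of the classes of all the relations $\sim_\sigma$, and put
\[
\kappa=\dim V\in\{1,2,\ldots,\infty\}.
\]

\begin{Theorem}[Exact cost of a static gain]\label{th:static}
Let $\bth$ be stationary and non-degenerate, and let $n\ge1$.
\begin{enumerate}
\item If $(\y,\ub,\bth)$ has a pLSS realization of dimension $n$, then $d(\y,\ub)\le n\kappa$.
\item There is a pLSS of dimension $n$, with a suitable number of outputs, for which $d(\y,\ub)=n\kappa$.
\item If $\kappa=\infty$, then $d(\y,\ub)=\infty$ for a two-dimensional system \eqref{eq:lss}--\eqref{eq:special} with a constant stable matrix $A$, driven by i.i.d.\ Gaussian noise and input independent of $\bth$.
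\item $\kappa=1$ if and only if $\bth$ is Markov, and $\kappa<\infty$ if and only if each $\sim_\sigma$ has finitely many classes.
\end{enumerate}
\end{Theorem}
In particular, for every non-degenerate $\bth$ which is not Markov, some one-dimensional pLSS has no one-dimensional static innovation form. So the Markov assumption in Corollary \ref{cor:markov} is necessary. For a non-degenerate Markov chain of order $m$, the class of $w$ depends only on the truncation of $w$ to its first $m-1$ letters, whence $\kappa\le1+n_\mu+\cdots+n_\mu^{m-1}$.

\section{Example}
Let $\mathbf q$ be a stationary Markov chain on $\Sigma=\{1,2\}$ which changes state with probability $1/4$. Let $\bth(t)$ differ from $\mathbf q(t)$ with probability $1/4$, independently over time and of $\mathbf q$. Put $\mathbf m(t)=\Pb(\mathbf q(t+1)=1\mid\{\bth(\tau)\}_{\tau\le t})$. Then $\bpi_1(t)=\frac14+\frac12\mathbf m(t)$, so $\bth$ is non-degenerate. By Bayes' rule,
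\[
\mathbf m(t+1)=\frac14+\frac12\cdot
\begin{cases}3\mathbf m(t)/(1+2\mathbf m(t))&\text{if }\bth(t+1)=1,\\
\mathbf m(t)/(3-2\mathbf m(t))&\text{if }\bth(t+1)=2.\end{cases}
\]
Hence $\rb=(\bth,\mathbf m)$ is a record. By Theorem \ref{th:main}, the output of every $n$-dimensional pLSS has a minimal innovation form of dimension at most $n$, unique up to isomorphism, whose gain depends on the mode and on the scalar $\mathbf m(t)$.

On the other hand, for the word $1^k$ consisting of $k$ ones,
\[
p_{1^k}=\begin{bmatrix}\frac12&\frac12\end{bmatrix}
\begin{bmatrix}9/16&3/16\\1/16&3/16\end{bmatrix}^k
\begin{bmatrix}1\\1\end{bmatrix}
=c_+\Big(\frac{3+\sqrt3}{8}\Big)^k+c_-\Big(\frac{3-\sqrt3}{8}\Big)^k.
\]
Both $c_+$ and $c_-$ are positive, because $p_\epsilon=1$ and $p_1=1/2$ lies strictly between the two eigenvalues. So $p_{1^{k+1}}/p_{1^k}$ is strictly increasing in $k$, and the words $1^k$ are pairwise inequivalent for $\sim_1$. Therefore $\kappa=\infty$. By Theorem \ref{th:static}, some two-dimensional system with Gaussian noise and this switching has no static innovation form.

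\section{Conclusion}
For white input, the characterization of minimality and the existence and uniqueness of minimal innovation forms hold for all non-degenerate stationary switching processes, provided that the gain may depend on a record. Non-degeneracy is necessary for uniqueness. For pLSSs, a gain depending only on the current mode multiplies the worst-case dimension by exactly $\kappa$. We have not addressed estimation from finite data. When the record takes infinitely many values, this involves estimating the gain as a function.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:record}}
On the event $\bth(t+1)=\sigma$ we have, almost surely, $\bpi_\sigma(t)>0$ and $\bpi_w(t+1)=\bpi_{\sigma w}(t)/\bpi_\sigma(t)$. So $\rb^*(t+1)$ is a function of $\rb^*(t)$ and $\bth(t+1)$. The conditional law of $\bth(t+1)$ given the past is a part of $\rb^*(t)$, hence $\rb^*$ is Markov.

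For any record, $\{\rb(\tau)\}_{\tau\le t}$ and $\{\bth(\tau)\}_{\tau\le t}$ generate the same $\sigma$-algebra. The Markov property of $\rb$ therefore gives
\begin{equation}\label{eq:pi}
\bpi_w(t)=\Pb(\bth[t+1,t+|w|]=w\mid\rb(t)),
\end{equation}
which proves the last claim. \qed

\subsection{Proof of Lemma \ref{lem:det}}
On the space of functions $\varphi:\Sigma^+\to\R^{n_y}$ define the shifts $(S_\sigma\varphi)(z)=\varphi(\sigma z)$. Let $O$ map $x\in\R^n$ to the function $w\sigma\mapsto C_\sigma A_wx$. Then
\[
OA_\sigma=S_\sigma O,\qquad C_\sigma x=(Ox)(\sigma),
\]
and $O$ maps the columns of $[B_{h(\rho)}\ G(\rho)]$ to the columns of $M(\rho,\cdot)$ restricted to $\Sigma^+$.

Thus $\mathcal W=O\mathcal R$ is shift invariant and contains the latter columns for a.e.\ $\rho$. If a subspace $\mathcal W'$ has these two properties, then $O^{-1}\mathcal W'\supseteq\mathcal R$ by the definition of $\mathcal R$, so $\mathcal W'\supseteq\mathcal W$. Hence $\mathcal W$ depends only on $M$. Put $n_M=\dim\mathcal W$.

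(a) We have $\dim O\mathcal R\le n$, with equality exactly when $\mathcal R=\R^n$ and $O$ is injective.

(b) For two realizations of dimension $n_M$, the maps $O$ and $\tilde O$ are bijections onto $\mathcal W$. By the identities above, $T=\tilde O^{-1}O$ has the required properties; the equality $\tilde D_\sigma=D_\sigma$ follows from $M(\cdot,\epsilon)$.

(c) Identify $\mathcal W$ with $\R^{n_M}$. Let $\Gamma$ be any linear map which agrees with $O$ on $\mathcal R$, let $A'_\sigma$ be the restriction of $S_\sigma$ to $\mathcal W$, and let $C'_\sigma$ be evaluation at $\sigma$. \qed

\subsection{Proof of Lemma \ref{lem:cov}}
The difference $\x(t)-A_w\x(\tau+1)$ is a combination of $\ub(k),\bxi(k)$, $\tau<k<t$, with bounded $\mathcal G_\tau$-measurable coefficients. By the first condition of Definition \ref{def:rlss}, it does not contribute to \eqref{eq:cov}. By the second condition, $\cv{\x(\tau+1)}{\ub(\tau)}{\tau}=B_{\bth(\tau)}U(\rb(\tau))$. This proves \eqref{eq:cov}.

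The output equation now gives $\cv{\y(t)}{\ub(t)}{t}U(\rb(t))^{-1}=D_{\bth(t)}$ and, for $\tau<t$,
\[
\begin{bmatrix}\cv{\y(t)}{\ub(\tau)}{\tau}U(\rb(\tau))^{-1}&\cv{\y(t)}{\y(\tau)}{\tau}\end{bmatrix}=M(\rb(\tau),\bth[\tau+1,t]),
\]
where $M$ is the Markov function of $\mathscr S_{\mathcal S}$. Let $\tilde M$ come from another realization, and let $z\in\Sigma^+$. Then $\|M(\rb(\tau),z)-\tilde M(\rb(\tau),z)\|\,\bmu_z(\tau+|z|)=0$ almost surely. Condition on $\rb(\tau)$ and use \eqref{eq:pi} and $\bpi_z(\tau)>0$. This yields $M(\cdot,z)=\tilde M(\cdot,z)$ a.e. \qed

\subsection{Proof of Lemma \ref{lem:ric}}
Call a closed subspace $\mathcal M$ of $L^2$ a \emph{$t$-module} if it is invariant under multiplication by bounded $\mathcal G_t$-measurable variables. Let $[\bb]_t$ be the smallest $t$-module containing $\bb$. We use three facts.
\begin{enumerate}
\item[(i)] A vector $\ab$ is orthogonal to a $t$-module $\mathcal M$ if and only if $\cv{\ab}{\bb}{t}=0$ for all $\bb\in\mathcal M$.
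\item[(ii)] If $\bb$ belongs to a $t$-module, $L$ is a $\mathcal G_t$-measurable matrix and $L\bb$ is square integrable, then $L\bb$ belongs to that module. Indeed, $\chi(\|L\|\le k)L\bb\to L\bb$ in $L^2$.
\item[(iii)] $E_l[\ab\mid[\bb]_t]=L\bb$ with $L=\cv{\ab}{\bb}{t}\cv{\bb}{\bb}{t}^+$. Indeed, the joint conditional covariance of $\ab$ and $\bb$ is positive semidefinite, so $L\cv{\bb}{\bb}{t}=\cv{\ab}{\bb}{t}$ and $L\cv{\bb}{\bb}{t}L^T\le\cv{\ab}{\ab}{t}$. Hence $L\bb$ is square integrable, and (i) and (ii) apply.
\end{enumerate}

\textbf{Step 1: a recursion.}
For $-\infty\le j\le t$, let $\mathcal H_{j,t}$ be the closed span of $[\y(\tau)]_\tau$ and $[\ub(\tau)]_\tau$ over $j\le\tau<t$, with $\mathcal H_{t,t}=\{0\}$. It is a $t$-module, since $\mathcal G_t\subseteq\mathcal G_\tau$. By Definition \ref{def:rlss}, $\vb(t)$ and $\ub(t)$ are orthogonal to it. Put
\[
\hat\x_j(t)=E_l[\x(t)\mid\mathcal H_{j,t}],\quad\tilde\x_j=\x-\hat\x_j,\quad\e_j(t)=C_{\bth(t)}\tilde\x_j(t)+\bet(t).
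\]
Omitting the time $t$ and the mode $\bth(t)$, we have
\begin{equation}\label{eq:dec}
\y=C\hat\x_j+D\ub+\e_j,\qquad\x(t+1)=A\hat\x_j+B\ub+(A\tilde\x_j+\bxi).
\end{equation}
Both $\tilde\x_j$ and $\vb$ are orthogonal to $\mathcal H_{j,t}$ and to $[\ub]_t$. By (i), so are $\e_j$ and $A\tilde\x_j+\bxi$. Hence
\[
\mathcal H_{j,t+1}=\mathcal H_{j,t}\oplus[\ub(t)]_t\oplus[\e_j(t)]_t.
\]
Put $X_j(t)=\cv{\hat\x_j(t)}{\hat\x_j(t)}{t}$. By \eqref{eq:dec},
\[
Q_j:=\cv{\e_j}{\e_j}{t}=\Lambda-CX_jC^T-DUD^T,\qquad
\cv{A\tilde\x_j+\bxi}{\e_j}{t}=G-AX_jC^T-BUD^T.
\]
Project $\x(t+1)$ onto $\mathcal H_{j,t+1}$ and use (iii). With $K_j=(G-AX_jC^T-BUD^T)Q_j^+$ we obtain
\begin{align}
\hat\x_j(t+1)&=A\hat\x_j+B\ub+K_j\e_j,\label{eq:rec}\\
X_j(t+1)&=E[AX_jA^T+BUB^T+K_jQ_jK_j^T\mid\mathcal G_{t+1}].\label{eq:rec2}
\end{align}

\textbf{Step 2: stationarity and causality.}
Let $j$ be finite, so that $\hat\x_j(j)=0$. By the Markov property, conditioning a function of $\rb(t)$ on $\mathcal G_{t+1}$ is the same as conditioning it on $\rb(t+1)$. Since $\rb$ is stationary, \eqref{eq:rec2} and induction show that \eqref{eq:ric} is well defined, that $X_j(t)=\Pi_{t-j}(\rb(t))$, and that $K_j(t)=K[\Pi_{t-j}](\rb(t))$.

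The space $\mathcal C_{t+1}$ contains $\mathcal C_t,\y(t),\ub(t)$ and is invariant under multiplication by bounded functions of $\rb(t)$. So \eqref{eq:dec}, \eqref{eq:rec}, truncation as in (ii), and induction give $\hat\x_j(t)\in\mathcal C_t$.

Write $\mathcal H_t=\mathcal H_{-\infty,t}$ and $\hat\x=\hat\x_{-\infty}$. As $j\to-\infty$, the spaces $\mathcal H_{j,t}$ increase and their union is dense in $\mathcal H_t$. Hence $\hat\x_j(t)\to\hat\x(t)$ in $L^2$ and $X_j(t)\to X_{-\infty}(t)$ in $L^1$. It follows that $\hat\x(t)\in\mathcal C_t$, that $\Pi_N$ converges in $L^1(\lambda)$ to some $\Pi$, and that $X_{-\infty}(t)=\Pi(\rb(t))$ for all $t$.

\textbf{Step 3: the innovation form.}
By \eqref{eq:dec}, the projection of $\y(t)$ onto $\mathcal H_t\oplus[\ub(t)]_t$ is $C_{\bth(t)}\hat\x(t)+D_{\bth(t)}\ub(t)$. This vector lies in the smaller space $\mathcal C_t^+$, so it is also the projection onto $\mathcal C_t^+$. Thus $\e_{-\infty}=\e$. For $j=-\infty$, \eqref{eq:dec} and \eqref{eq:rec} now form a realization with gain $K=K[\Pi]$ and innovation covariance $Q[\Pi]$.

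We check Definition \ref{def:rlss} for it. For $\tau<t$, the variables $\hat\x,K\e,\e,\ub$ at time $\tau$ belong to $\mathcal H_{\tau+1}$, which is a $\tau$-module contained in $\mathcal H_t$. The variables $K\e,\e,\ub$ at time $t$ are orthogonal to $\mathcal H_t$. By (i), the first condition holds. The second holds because $\mathcal H_t$, $[\e(t)]_t$ and $[\ub(t)]_t$ are orthogonal $t$-modules, and $\Pi,K,Q,U$ do not depend on $t$.

Finally, let $c\in\R^n$ be orthogonal to $\mathcal R$. By \eqref{eq:cov}, $c^T\x(t)$ is orthogonal to $\mathcal H_t$, so $c^T\hat\x(t)=0$. Hence $\hat\x(t)$ takes values in $\mathcal R$. \qed

\subsection{Proof of Theorem \ref{th:main}}
Let $M=M_{\y,\ub}$. By Lemmas \ref{lem:det} and \ref{lem:cov}, every rLSS realization has dimension at least $n_M$, with equality exactly when it is reachable and observable.

\textbf{Parts 1 and 3.}
Take any rLSS realization $\mathcal S$. Let $\hat\x$ and $K$ be given by Lemma \ref{lem:ric}, and let $\Gamma,A'_\sigma,C'_\sigma$ be given by Lemma \ref{lem:det}(c) for $\mathscr S_{\mathcal S}$. Since $\hat\x$ takes values in $\mathcal R$, the process $\x'=\Gamma\hat\x$ satisfies
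\[
\begin{aligned}
\x'(t+1)&=A'_{\bth(t)}\x'(t)+\Gamma B_{\bth(t)}\ub(t)+\Gamma K(\rb(t))\e(t)\\
\y(t)&=C'_{\bth(t)}\x'(t)+D_{\bth(t)}\ub(t)+\e(t).
\end{aligned}
\]
Multiplying the state and the state noise by a constant matrix preserves Definition \ref{def:rlss}. So this is an rLSS realization in innovation form of dimension $n_M$. The minimal dimension is therefore $n_M$, and both parts follow.

\textbf{Part 2.}
Take a minimal rLSS realization. By Lemma \ref{lem:det}(b), after a change of basis its associated dLSS is the given one. Now apply Lemma \ref{lem:ric}.

\textbf{Part 4.}
Let $\mathcal S$ and $\tilde{\mathcal S}$ be minimal and in innovation form, with states $\x,\tilde\x$ and gains $K,\tilde K$. Lemma \ref{lem:det}(b) gives $T$ satisfying \eqref{eq:iso} and $\tilde G=TG$. By \eqref{eq:cov}, $\tilde\x(t+1)-T\x(t+1)$ is orthogonal to the space $\mathcal H_{t+1}$ from the preceding proof. This space is a $t$-module containing $\e(t)$, so
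\[
\cv{\tilde\x(t+1)}{\e(t)}{t}=T\cv{\x(t+1)}{\e(t)}{t}.
\]
By the second condition of Definition \ref{def:rlss}, the left side is $(\tilde KQ)(\rb(t))$ and the right side is $(TKQ)(\rb(t))$.

\textbf{Part 5.}
Let $\Delta$ be a right inverse of $\Gamma$ with range in $\mathcal R$. The claim holds for the minimal realization constructed above from $\mathcal S$. By Lemma \ref{lem:det}(b), any other minimal realization is related to that one by \eqref{eq:iso}.

\textbf{The converse.}
Suppose that $\bpi_\sigma(t)=0$ with positive probability for some $\sigma$. By \eqref{eq:pi} we can define $K_1(\rb(t))=\chi(\bpi_\sigma(t)=0)$, and then $\bmu_\sigma(t+1)K_1(\rb(t))=0$ almost surely. Put $K_0=0$. Let $\ub,\bom$ be independent scalar i.i.d.\ standard Gaussian processes, independent of $\bth$. For $i=0,1$, the system
\[
\x(t+1)=\ub(t)+K_i(\rb(t))\bom(t),\qquad\y(t)=\bmu_\sigma(t)\x(t)+\bom(t)
\]
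is an rLSS with output $\y(t)=\bmu_\sigma(t)\ub(t-1)+\bom(t)$. The first term belongs to $\mathcal C_t^+$ and the second is orthogonal to it. So $\e=\bom$, and both systems are in innovation form. They are minimal, because a realization of dimension zero would give $E[\y(t)\ub(t-1)]=0$, whereas this expectation is $p_\sigma$. They are not isomorphic, because $Q=1$, $K_0=0$ and $K_1\ne0$. \qed

\subsection{Proof of Corollary \ref{cor:markov}}
For $\rb=\bth$, the space $\mathcal C_t$ is the closed span of $\mathcal Z_t$. By Lemma \ref{lem:ric}, $E_l[\y(t)\mid\mathcal C_t^+]=C\hat\x(t)+D\ub(t)$. This vector lies in the closed span of $\mathcal Z_t\cup\{\ub(t)\}$, which is contained in $\mathcal C_t^+$. Hence it equals $\hat\y^0(t)$, and $\e=\e^0$. The gain is a function of $\rb(t)=\bth(t)$. The remaining claims follow from part 5 of Theorem \ref{th:main}. \qed

\subsection{Proof of Theorem \ref{th:static}, parts 1 and 4}
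\textbf{Part 4.}
The indicators of the classes of one relation $\sim_\sigma$ are linearly independent. So $\kappa<\infty$ exactly when each relation has finitely many classes, and $\kappa=1$ exactly when each has one class. The latter means that $p_{z\sigma w}p_\sigma=p_{z\sigma}p_{\sigma w}$ for all $z,\sigma,w$, which is the Markov property.

\textbf{Part 1.}
We may assume $\kappa<\infty$. We run one filter for each possible word of future modes, and show that $\kappa$ of these filters determine all the others.

Let $\mathcal F_t$ be generated by $\{\bth(\tau),\s(\tau)\}_{\tau\le t}$, and let $\Pb_w^t=\Pb(\,\cdot\mid\bth[t,t+|w|-1]=w)$. Non-anticipativity gives the following densities w.r.t.\ $\Pb$:
\begin{equation}\label{eq:dens}
\frac{d\Pb_w^t}{d\Pb}\Big|_{\mathcal F_{t-1}}=\frac{\bpi_w(t-1)}{p_w},\qquad
\frac{d\Pb_{\sigma w}^t}{d\Pb}\Big|_{\mathcal F_t}=\frac{\bmu_\sigma(t)\bpi_w(t)}{p_{\sigma w}}.
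\end{equation}
The second density is a function of $\{\bth(\tau)\}_{\tau\le t}$, so it is determined by the numbers $p_{z\sigma w}/p_{\sigma w}$, $z\in\Sigma^*$. Hence the restriction of $\Pb^t_{\sigma w}$ to $\mathcal F_t$ depends on $w$ only through its $\sim_\sigma$-class.

Let $\x_w(t)$ be the projection of $\x(t)$ onto the closed span of $\mathcal Z_t$ in $L^2(\Pb_w^t)$. Choose a version which is a function of $\{\y(\tau),\ub(\tau),\bth(\tau)\}_{\tau<t}$. It is unique $\Pb$-almost surely, since the first density in \eqref{eq:dens} is positive.

The set $\mathcal Z_{t+1}$ consists of the products of the indicators $\bmu_\sigma(t)$ with the elements of $\mathcal Z_t$ and the coordinates of $\y(t),\ub(t)$. So the projection defining $\x_w(t+1)$ can be computed separately on each event $\bth(t)=\sigma$. Conditioning $\Pb_w^{t+1}$ on this event gives $\Pb^t_{\sigma w}$. Thus, on this event, $\x_w(t+1)$ is the projection of $\x(t+1)$ onto the closed span of $\mathcal Z_t,\y(t),\ub(t)$ in $L^2(\Pb^t_{\sigma w})$. All these variables are $\mathcal F_t$-measurable, so by \eqref{eq:dens} the identity holds $\Pb$-almost surely on the event. This has two consequences.

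First, on the event $\bth(t)=\sigma$, the vector $\x_w(t+1)$ depends only on the $\sim_\sigma$-class of $w$. Hence, almost surely, each coordinate of $w\mapsto\x_w(t+1)$ belongs to $V$. Choose words $w_1,\ldots,w_\kappa$ and functions $\varphi_1,\ldots,\varphi_\kappa\in V$ such that $\varphi=\sum_i\varphi(w_i)\varphi_i$ for all $\varphi\in V$. This is possible because evaluations span the dual of $V$. Then
\begin{equation}\label{eq:bank}
\x_w(t)=\sum_{i=1}^\kappa\varphi_i(w)\,\x_{w_i}(t)\qquad\text{for all }w\text{ and }t.
\end{equation}

Second, $\Pb^t_{\sigma w}$ is obtained by conditioning on an event determined by $\bth$. By Definition \ref{def:rlss} for the full record, under this measure $\vb(t)$ and $\ub(t)$ are orthogonal to each other, to $\x(t)$ and to $\mathcal Z_t$. So $\mathcal Z_t$, $\ub(t)$ and $\y(t)-C\x_{\sigma w}(t)-D\ub(t)$ are mutually orthogonal. Projecting onto these three families gives, on the event $\bth(t)=\sigma$,
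\begin{equation}\label{eq:bankrec}
\x_w(t+1)=A_\sigma\x_{\sigma w}(t)+B_\sigma\ub(t)+L_{\sigma,w}\big(\y(t)-C\x_{\sigma w}(t)-D\ub(t)\big)
\end{equation}
for a deterministic matrix $L_{\sigma,w}$. By Definition \ref{def:rlss} and the state equation, all second moments of $\s$ given $\bth$ are functions of $\bth$ which commute with the time shift. Since $\bth$ is stationary, $L_{\sigma,w}$ can be chosen independent of $t$.

The same orthogonality under $\Pb$ gives $\hat\y^0(t)=C\x_\epsilon(t)+D\ub(t)$. Put $\x'=(\x_{w_1},\ldots,\x_{w_\kappa})$, and use \eqref{eq:bank} to express $\x_\epsilon(t)$ and each $\x_{\sigma w_i}(t)$ through $\x'(t)$. Then \eqref{eq:bankrec} for $w_1,\ldots,w_\kappa$ becomes a recursion \eqref{eq:pred} of dimension $n\kappa$. \qed

\subsection{Proof of Theorem \ref{th:static}, parts 2 and 3}
We use the following family of systems. Let $\gb(t)\ge1$ be a fixed function of finitely many of the modes $\bth(t-1),\bth(t-2),\ldots$, and put
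\[
\bar g(z)=E\big[\gb(t)\mid\bth[t,t+|z|-1]=z\big],\qquad z\in\Sigma^+.
\]
Let $\bze_1,\ldots,\bze_\ell,\bom_0,\ldots,\bom_\ell,\ub$ be independent scalar i.i.d.\ standard Gaussian processes, independent of $\bth$. For $\delta\in\R$ and $b\in(0,\infty)^\ell$, consider the stationary solution of
\begin{equation}\label{eq:test}
\begin{aligned}
\x(t+1)&=\tfrac12\x(t)+\sqrt{\gb(t)}\,\textstyle\sum_{i=1}^\ell\bze_i(t),\\
\y_0(t)&=\delta\x(t)+\bom_0(t),\\
\y_i(t)&=\sqrt{\gb(t)}\,\bze_i(t)+\sqrt{b_i}\,\bom_i(t),\qquad i=1,\ldots,\ell.
\end{aligned}
\end{equation}
This is a one-dimensional pLSS with $B_\sigma=0$ and $D=0$. Taking $n$ copies with independent noises and common $\bth,\ub$ gives an $n$-dimensional pLSS.

\begin{Lemma}\label{lem:test}
There are numbers $\Psi_i(z)$, $z\in\Sigma^+$, $0\le i\le\ell$, which are real analytic in $(\delta,b)\in\R\times(0,\infty)^\ell$ and have the following properties.
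\begin{enumerate}
\item[(a)] For $\delta=0$ and $i\ge1$, $\ \Psi_i(z)=2^{1-|z|}\,\bar g(z)/(\bar g(z)+b_i)$.
\item[(b)] Let $H_{\delta,b}$ be the matrix with entries $\Psi_i(zw)$, rows indexed by $w\in\Sigma^*$ and columns by pairs $(z,i)$. If $\delta\ne0$, then the output of $n$ copies of \eqref{eq:test} satisfies $d(\y,\ub)\ge n\operatorname{rank}H_{\delta,b}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Fix $t$ and consider one copy. Let $\mathcal L$ be the Hilbert space of functions $\phi:\Sigma^+\to\R^{1\times(\ell+1)}$ with $\|\phi\|^2=\sum_zp_z|\phi(z)|^2<\infty$. Define $J:\mathcal L\to L^2$ by
\[
J\phi=\sum_{k\ge1}\phi(\bth[t-k,t-1])\,\y(t-k).
\]
Given $\bth$, the sequences $\x$, $\sqrt{\gb}\bze_i$ and $\bom_i$ have covariance operators on square summable sequences which are bounded uniformly in $\bth$, because $\gb$ is bounded. Also $E\sum_k|\phi(\bth[t-k,t-1])|^2=\|\phi\|^2$. So $J$ is an affine function of $(\delta,\sqrt{b_1},\ldots,\sqrt{b_\ell})$ with bounded operator coefficients. The noises $\bom_i$ give $\|J\phi\|^2\ge\min(1,b_1,\ldots,b_\ell)\|\phi\|^2$. Hence
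\[
\Psi=(J^*J)^{-1}J^*\x(t)\in\mathcal L
\]
is real analytic in $(\delta,b)$. So is each value $\Psi(z)$, since $p_z>0$.

The range of $J$ is the closed span of the elements of $\mathcal Z_t$ built from $\y$, and $J\Psi$ is the projection of $\x(t)$ onto it. The variable $\ub(t)$ and the elements of $\mathcal Z_t$ built from $\ub$ are orthogonal to this range and to $\y(t)$. Therefore the prediction of $\y_0(t)$ is $\hat\y_0^0(t)=\delta J\Psi$.

(a) For $\delta=0$, the variables $\bmu_z(t-1)\y_i(t-|z|)$ are mutually orthogonal. For $i\ge1$, such a variable has second moment $p_z(\bar g(z)+b_i)$, and its covariance with $\x(t)$ is $2^{1-|z|}p_z\bar g(z)$.

(b) Suppose that a recursion \eqref{eq:pred} of dimension $m$ exists, and first let $n=1$. Let $C'_0$ be the row of $C'$ corresponding to $\y_0$. Fix $\sigma,w$ and put $\tau=t-|\sigma w|$. Let $\mathcal O$ be the $\sigma$-algebra generated by $\bth$, $\ub$, all $\bze_i$, and all $\bom_i(k)$ with $k\ne\tau$. Then $\x'(\tau)$ and all $\y(k)$ with $k\ne\tau$ are $\mathcal O$-measurable. So on the event $\bth[\tau,t-1]=\sigma w$, both
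\[
\hat\y_0^0(t)-C'_0\bar A_wK'_\sigma\y(\tau)\qquad\text{and}\qquad\hat\y_0^0(t)-\delta\Psi(\sigma w)\y(\tau)
\]
are $\mathcal O$-measurable. This event has positive probability, and given $\mathcal O$ the vector $\y(\tau)$ is Gaussian with nonsingular covariance. Hence $\delta\Psi(\sigma w)=C'_0\bar A_wK'_\sigma$.

For $n$ copies, the outputs of different copies are uncorrelated given $\bth$, so each copy is predicted from its own past. The same argument gives $\delta I_n\otimes\Psi(\sigma w)=C'_0\bar A_wK'_\sigma$, where $C'_0$ now has $n$ rows. For $z=\sigma z'$ we obtain
\[
\delta I_n\otimes\Psi(zw)=(C'_0\bar A_w)(\bar A_{z'}K'_\sigma).
\]
So the direct sum of $n$ copies of $H_{\delta,b}$ factors through $\R^m$.
\end{proof}

\textbf{The case $\kappa<\infty$.}
There are finitely many triples consisting of a mode $\sigma$ and two distinct classes of $\sim_\sigma$. For each of them choose a word $z_j$ such that $p_{z_j\sigma w}/p_{\sigma w}$ differs on the two classes. Put $\gb(t)=1+\sum_j\alpha_j\bmu_{z_j}(t-1)$ with $\alpha_j>0$. Then
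\[
\bar g(\sigma w)=1+\sum_j\alpha_j\,p_{z_j\sigma w}/p_{\sigma w}.
\]
Choose $\alpha$ outside finitely many hyperplanes so that, for each $\sigma$, the function $w\mapsto\bar g(\sigma w)$ takes different values on different classes of $\sim_\sigma$. It is constant on each class.

Let $\ell$ be the largest number of classes of a relation $\sim_\sigma$, and put $b_i=i$. Square Cauchy matrices are nonsingular. Hence the functions $w\mapsto\bar g(\sigma w)/(\bar g(\sigma w)+i)$, $i=1,\ldots,\ell$, span all functions which are constant on the classes of $\sim_\sigma$. By Lemma \ref{lem:test}(a), after row $w$ is multiplied by $2^{|w|}$, the columns $(\sigma,i)$ of $H_{0,b}$ with $\sigma\in\Sigma$ and $i\ge1$ span $V$. So $H_{0,b}$ has a nonzero minor of order $\kappa$, and this minor remains nonzero for small $\delta\ne0$. Lemma \ref{lem:test}(b) gives $d(\y,\ub)\ge n\kappa$, and part 1 gives equality.

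\textbf{The case $\kappa=\infty$.}
For $\sigma_0\in\Sigma$ take $\ell=1$ and $\gb(t)=1+\bmu_{\sigma_0}(t-1)$, so that $\bar g(z)=1+p_{\sigma_0z}/p_z$. Adding the state $\sqrt{\gb(t)}\bze_1(t)$ turns \eqref{eq:test} into a two-dimensional system \eqref{eq:lss}--\eqref{eq:special}. Its noise $\mathbf n(t)=(\bze_1(t+1),\bom_0(t),\bom_1(t))$ is i.i.d.\ Gaussian, and its matrix $A$ is constant with eigenvalues $0$ and $1/2$. By Lemma \ref{lem:test}(b), parts 2 and 3 both follow once we find $\sigma_0$, $\delta\ne0$ and $b>0$ for which $H_{\delta,b}$ has infinite rank.

Suppose that there are none, and fix $\sigma_0$. Then for some $m$, the closed set of pairs $(\delta,b)$ with $\operatorname{rank}H_{\delta,b}\le m$ has positive Lebesgue measure. The minors of order $m+1$ are real analytic, so they vanish on all of $\R\times(0,\infty)$. Set $\delta=0$ and rescale rows and columns. We find that
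\[
\Big[\frac{\bar g(zw)}{\bar g(zw)+b}\Big]_{w\in\Sigma^*,\,z\in\Sigma^+}
\]
has rank at most $m$ for all $b>0$. Its minors of order $m+1$ are rational functions of $b$, and hence vanish identically.

Let $c$ be a value of $\bar g$. Multiply all entries by $(b+c)/c$ and let $b\to-c$. The limit matrix $[\chi(\bar g(zw)=c)]$ has rank at most $m$. Each of its rows is determined by its entries in at most $m$ columns which span the column space. So there are at most $2^m$ distinct sets
\[
N_c(w)=\{z\in\Sigma^+:\bar g(zw)=c\},\qquad w\in\Sigma^*.
\]
Now $N_c(\sigma w)=\{z\in\Sigma^+:z\sigma\in N_c(w)\}$, and $\bar g(\sigma w)=c$ if and only if $\sigma\in N_c(w)$. Thus the level set $\{z\in\Sigma^+:\bar g(z)=c\}$ is computed by a deterministic automaton with at most $2^m$ states, which reads words from right to left and outputs one bit at each transition. Up to renaming of states there are finitely many such automata, and different values $c$ have different level sets. Hence $\bar g$ takes finitely many values.

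The family $(\bar g(zw))_{z\in\Sigma^+}$ is determined by the sets $N_c(w)$, so only finitely many such families occur as $w$ varies. This holds for every $\sigma_0$. Therefore only finitely many families $(p_{\sigma_0zw}/p_{zw})_{\sigma_0\in\Sigma,\,z\in\Sigma^+}$ occur. Such a family determines the class of $w$ for each $\sim_\sigma$, because
\[
\frac{p_{\sigma_1\cdots\sigma_k\sigma w}}{p_{\sigma w}}=\prod_{j=1}^k\frac{p_{\sigma_j\sigma_{j+1}\cdots\sigma_k\sigma w}}{p_{\sigma_{j+1}\cdots\sigma_k\sigma w}}.
\]
So every $\sim_\sigma$ has finitely many classes, which contradicts $\kappa=\infty$. \qed

\end{document}
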